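\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\PX}{\mathcal P(\mathcal X)}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathcal E}
\newcommand{\T}{\mathbb T}
\newcommand{\Dc}{\mathsf D}
\newcommand{\dd}{\mathrm d}
\newcommand{\NI}{\operatorname{NI}}
\newcommand{\KL}{\operatorname{KL}}

\title{Sharp rates for alternating Mirror Descent-Ascent\\ in nonlinear mean-field min-max problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the alternating entropic mirror descent-ascent (MDA) algorithm converges on nonlinear convex-concave games over probability measures. For payoffs that are $s$-smooth in total variation, with $s\ge2$, the worst-case Nikaid\^o-Isoda error after $N$ iterations with the best constant stepsize is $N^{-(2s-2)/(2s-1)+o(1)}$. The bounds are dimension-free and match up to constants for $2\le s\le3$. Thus the known rate $N^{-2/3}$ is optimal for payoffs with Lipschitz flat derivatives, although bilinear games admit the rate $N^{-1}\log N$. One more derivative gives exactly $N^{-4/5}$, and infinitely smooth payoffs give $N^{-1+o(1)}$. Simultaneous MDA remains at $N^{-1/2}$ for every $s$. The upper bound rests on a rigidity property: a smooth payoff that dissipates little energy is nearly bilinear along the trajectory. The lower bound is an exact travelling wave of the discrete dynamics.
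\end{abstract}

\section{Introduction}
Lifting a learning problem from parameters to distributions over parameters often makes it convex. This idea underlies the mean-field theory of wide neural networks (NNs) \cite{CB,MMN}. In adversarial problems it produces convex-concave games over measures, whose solutions are mixed Nash equilibria (MNEs) \cite{HLC,DJMRB}.

The simplest method for such games is mirror descent-ascent (MDA). Lascu, Majka and Szpruch \cite{LMS} proved that its averaged iterates converge at rate $\mathcal O(N^{-1/2})$ when the players move together, and at rate $\mathcal O(N^{-2/3})$ when they take turns. They left open whether the faster rates known for finite bilinear games extend to nonlinear games over measures. Nan and Kroer \cite{NK} have since reached $\mathcal O(N^{-1}\log N)$ in the bilinear case, so one might suspect that the exponent $2/3$ is an artifact of the proof.

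In this work, we answer the question for the entropic geometry. The exponent $2/3$ is optimal under the assumptions of \cite{LMS}, and it is the first point of a whole curve. Alternating MDA evaluates only first derivatives, yet it converts all higher smoothness of the payoff into speed, and we find the exact exponent of this conversion.

\subsection{Notation and setup}
Let $\X$ be a measurable space and $\PX$ the set of probability measures on it. For signed measures we write $\|m\|=|m|(\X)$ and $\|(m,m')\|=\|m\|+\|m'\|$. A bounded measurable function $f$ is identified with the functional $f(m)=\int f\,\dd m$. We consider the game
\[
\min_{\nu\in\PX}\max_{\mu\in\PX}F(\nu,\mu).
\]
A pair $(\nu^*,\mu^*)$ is an MNE if $F(\nu^*,\mu)\le F(\nu^*,\mu^*)\le F(\nu,\mu^*)$ for all $\nu,\mu$. Given initial measures $(\nu^0,\mu^0)$, the Nikaid\^o-Isoda (NI) error at radius $\Delta$ is
\[
\NI_\Delta(\bar\nu,\bar\mu):=\sup\bigl\{F(\bar\nu,\mu)-F(\nu,\bar\mu):\ \KL(\nu|\nu^0)+\KL(\mu|\mu^0)\le\Delta\bigr\}.
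\]
It dominates the NI error over any pair of feasible sets of Bregman radius $\Delta$, which is the criterion of \cite{LMS}. The unrestricted supremum is denoted by $\NI$. If $\X$ is finite and the initial measures are uniform, then $\NI_\Delta=\NI$ for $\Delta\ge2\log|\X|$.

\begin{definition}[$s$-smooth payoffs]\label{def:smooth}
Let $s\ge2$ be real and $\ell:=\lceil s\rceil-1$. Suppose that $F$ has flat derivatives up to order $\ell$, jointly in $z=(\nu,\mu)$. That is, its derivatives $D^jF(z)$ along mixtures are multilinear forms on pairs of measures of mass zero, given by bounded measurable kernels. We call $F$ $s$-smooth if, for all $z,z'$,
\[
\|D^jF(z)\|\le1\quad(1\le j\le\ell),\qquad \|D^\ell F(z)-D^\ell F(z')\|\le\|z-z'\|^{s-\ell}.
\]
\end{definition}
Thus $s=2$ means that the first flat derivatives are bounded and Lipschitz in total variation. No regularity in $x\in\X$ is required. The bound $1$ is a normalization, since replacing $(F,\tau)$ by $(F/L,L\tau)$ leaves the algorithms below unchanged.

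\subsection{Simultaneous and alternating MDA}
With relative entropy as the mirror map and a stepsize $\tau>0$, the updates are multiplicative.

\medskip\noindent\textbf{Algorithm 1 (Simultaneous MDA).} For $n\ge0$, set
\[
\nu^{n+1}\propto e^{-\tau\frac{\delta F}{\delta\nu}(\nu^n,\mu^n,\cdot)}\nu^n,\qquad
\mu^{n+1}\propto e^{\tau\frac{\delta F}{\delta\mu}(\nu^n,\mu^n,\cdot)}\mu^n .
\]
The output is $(\bar\nu^N,\bar\mu^N)=\frac1N\sum_{n=0}^{N-1}(\nu^n,\mu^n)$.

\medskip\noindent\textbf{Algorithm 2 (Alternating MDA).} For $n\ge0$, set
\[
\nu^{n+1}\propto e^{-\tau\frac{\delta F}{\delta\nu}(\nu^n,\mu^n,\cdot)}\nu^n,\qquad
\mu^{n+1}\propto e^{\tau\frac{\delta F}{\delta\mu}(\nu^{n+1},\mu^n,\cdot)}\mu^n .
\]
The output is $(\bar\nu^N,\bar\mu^N)=\frac1N\sum_{n=0}^{N-1}(\nu^{n+1},\mu^n)$.

\subsection{Our contribution}
We obtain the following worst-case rates at the best constant stepsize (Corollary \ref{cor:rates}).
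\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcccc}
\hline
 & $s=2$ & $2<s<3$ & $s=3$ & $s>3$\\\hline
Simultaneous & $N^{-1/2}$ & $N^{-1/2}$ & $N^{-1/2}$ & $N^{-1/2}$\\
Alternating & $N^{-2/3}$ & $N^{-\frac{2s-2}{2s-1}}$ & $N^{-4/5}$ & $N^{-\frac{2s-2}{2s-1}+o(1)}$\\\hline
\end{tabular}
\end{center}
\begin{itemize}
\item On the side of guarantees, Theorem \ref{thm:upper} improves the rate of \cite{LMS} for every $s>2$, for the unmodified algorithm. It needs neither strong convexity nor an interior equilibrium.
\item On the side of limitations, Theorem \ref{thm:lower} gives, for each stepsize, a game on which the error of alternating MDA stays above a multiple of $\tau^{2s-2}$ forever. No finite amount of smoothness therefore recovers the bilinear rate.
\item Technically, nonlinear games lack the Hamiltonian structure behind the bilinear results. We express the growth of the energy through a nonnegative two-time kernel, and control this kernel by the dissipation towards an equilibrium.
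\end{itemize}

\subsection{Motivating example}
\paragraph{Adversarial training of mean-field NNs.}
Let $\varphi(x,z)$ be the bounded output of a neuron with parameter $x$ on input $z$. Let $\hat\mu$ be a data distribution with bounded labels $y$, and let $\mathcal L(y,\cdot)$ be a convex loss. A variant of the example in \cite{LMS} is
\[
F(\nu,\mu)=\int\mathcal L\Bigl(y,\int\varphi(x,z)\,\nu(\dd x)\Bigr)\mu(\dd y,\dd z)-\operatorname{MMD}^2(\mu,\hat\mu),
\]
where the maximum mean discrepancy has a bounded kernel. Our proofs apply verbatim when the two players have different strategy spaces. Up to scaling, $F$ is as smooth as the loss. The guarantee is therefore $N^{-2/3}$ for the Huber loss, $N^{-4/5}$ for the cubed absolute error, and $N^{-1+o(1)}$ for the square and logistic losses.

\subsection{Related works}
For finite-dimensional bilinear games, Wibisono, Tao and Piliouras \cite{WTP} related the regret of alternating MDA to the growth of a dual energy and obtained the rate $N^{-2/3}$. We use the same energy. Modified Hamiltonians from geometric integration \cite{HLW} improved the rate to $N^{-4/5}$ \cite{KWW} and then to $N^{-1}\log N$ \cite{NK}. In the Euclidean geometry, alternation attains $N^{-1}$ on matrix games \cite{NIKD} and improves the complexity on strongly convex-concave problems \cite{LCY}. For nonlinear games with the entropic geometry, we know of no earlier improvement on \cite{LMS}.

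Hait, Li, Luo and Zhang \cite{HLLZ} showed that exponential weights can suffer alternating regret of order $N^{1/3}$ against adversarial losses. This gives no lower bound in games, as \cite{NK} illustrates, because there the losses must be generated by the opponent's own iterates. Our lower bound for the simultaneous scheme is elementary and is included for comparison; see \cite{CP} for an earlier $\sqrt N$ regret lower bound in self-play.

Other algorithms reach the rate $N^{-1}$, among them Mirror-Prox \cite{Nem} and, on matrix games, the corrected exponential weights of \cite{TZ,Zha}. Our subject is what the order of play achieves on its own. Bootstrapping high-order finite differences of the iterates, as in Lemma \ref{lem:iterates}, is an idea of Daskalakis, Fishelson and Golowich \cite{DFG}.

\section{Convergence of the alternating MDA Algorithm 2}
We work under two assumptions.

\begin{assumption}[Convexity-concavity and smoothness of $F$]\label{ass:F}
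The payoff $F$ is convex in $\nu$, concave in $\mu$ and $s$-smooth.
\end{assumption}

\begin{assumption}[Initialization]\label{ass:init}
We have $\Delta\ge3$, and some MNE satisfies $\KL(\nu^*|\nu^0)+\KL(\mu^*|\mu^0)\le\Delta$.
\end{assumption}

\begin{theorem}[Convergence of alternating MDA]\label{thm:upper}
Let $\eta=0$ if $2\le s\le3$, and let $\eta\in(0,1)$ be arbitrary if $s>3$. There are $C,\tau_0>0$, depending only on $s$ and $\eta$, such that under Assumptions \ref{ass:F} and \ref{ass:init} the output of Algorithm 2 satisfies
\[
\NI_\Delta(\bar\nu^N,\bar\mu^N)\le C\Bigl(\frac{\Delta}{N\tau}+\tau^{2s-2-\eta}\Bigr)\qquad\text{for all }N\ge1,\ \tau\le\tau_0 .
\]
\end{theorem}

\begin{remark}[Singular equilibria]
Relative entropy enters the proof only through the inequality $p(\nu)\le\log\int e^p\dd\nu^0+\KL(\nu|\nu^0)$, applied to each player's accumulated gradient $p$. Suppose that $\X=[0,1]^d$, the initial measures are uniform and the flat derivatives are $1$-Lipschitz in $x$. Then $p$ is $N\tau$-Lipschitz, so $\sup p\le\log\int e^p\dd\nu^0+\mathcal O_d(\log(2+N\tau))$. Hence the theorem holds for the unrestricted error $\NI$, with $\Delta=\mathcal O_d(\log(2+N\tau))$, however singular the MNE is.
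\end{remark}

\subsection{Sketch of proof of Theorem \ref{thm:upper}}
The full proof is in Appendix \ref{app:upper}. Let $g_n\le F(\cdot,\mu^n)$ and $k_m\ge F(\nu^m,\cdot)$ be the tangent planes used by the two players. The kernel $K(m,n)=k_m(\mu^n)-g_n(\nu^m)$ is nonnegative, and it vanishes for bilinear games. Up to a small error, the energy grows by a fixed linear combination of the diagonal sums $\K_j=\sum_nK(n+j,n)$.

Two facts force these sums to be small. First, convexity makes $\K_j+\K_{1-j}$ grow with $j$. Second, the second differences of $j\mapsto\K_j$ are small, so this symmetric sum is nearly constant.

The second fact is where smoothness enters. Let $\varepsilon$ be the dissipation towards the equilibrium at a given step. We zoom in on the equilibrium by a factor $\rho$ and compare $F$ with its bilinear Taylor term. Along the trajectory, the resulting error is of order $\varepsilon/\rho+\rho^{s-2}$. A second difference gains a factor $\tau^2$. Taking $\rho$ to be a large multiple of $\tau^2$ leaves a small multiple of $\varepsilon$, which the dissipation absorbs, and a remainder of order $\tau^{2s-2}$.

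\section{Lower bounds for the MDA Algorithms 1 and 2}
We now show that the power of $\tau$ in Theorem \ref{thm:upper} is the right one. In this section, $c>0$ depends only on $s$.

\begin{theorem}[Persistent error of alternating MDA]\label{thm:lower}
For every $s\ge2$ and $\tau>0$ there are $\X,F,\nu^0,\mu^0$, satisfying Assumptions \ref{ass:F} and \ref{ass:init} with $\Delta=3$, such that the output of Algorithm 2 obeys
\[
\NI(\bar\nu^N,\bar\mu^N)\ge\NI_3(\bar\nu^N,\bar\mu^N)\ge c\min\{1,\tau^{2s-2}\}\qquad\text{for all }N\ge1 .
\]
The same bound holds for arbitrary convex combinations of the iterates.
\end{theorem}

For $s=2$ this payoff is relatively smooth in the sense of \cite{LMS}, by Pinsker's inequality. Remark \ref{rem:feasible} explains how the example also fits the feasible sets used there.

\begin{proposition}[Two elementary bounds]\label{prop:elem}
Let $s\ge2$, $\tau>0$ and $\Delta\ge3$. Among the instances satisfying Assumptions \ref{ass:F} and \ref{ass:init}, there is
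\begin{enumerate}
\item[(i)] one on which Algorithm 1 has $\NI_\Delta(\bar\nu^N,\bar\mu^N)\ge c\min\{1,\tau\}$ for all $N$;
\item[(ii)] one on which both algorithms have $\NI_\Delta(\bar\nu^N,\bar\mu^N)\ge c\min\{1,\Delta/(N\tau)\}$ for all $N$.
\end{enumerate}
\end{proposition}

For either algorithm, put $\mathsf R_s(N,\Delta):=\inf_{\tau>0}\sup\NI_\Delta(\bar\nu^N,\bar\mu^N)$, where the supremum is over all instances satisfying Assumptions \ref{ass:F} and \ref{ass:init}.

\begin{corollary}[Optimal rates]\label{cor:rates}
Let $N\ge\Delta\ge3$ and let $\eta$ be as in Theorem \ref{thm:upper}. Then $\mathsf R^{\mathrm{sim}}_s(N,\Delta)=\Theta(\sqrt{\Delta/N})$, whereas, with $C=C(s,\eta)$,
\[
c\Bigl(\frac\Delta N\Bigr)^{\frac{2s-2}{2s-1}}\le\mathsf R^{\mathrm{alt}}_s(N,\Delta)\le C\Bigl(\frac\Delta N\Bigr)^{\frac{2s-2}{2s-1}-\eta}.
\]
\end{corollary}

\begin{remark}[Scope]
For $s>3$ the exponent is determined, but we do not know whether the loss $\eta$ can be removed. The lower bounds concern constant stepsizes, and the hard game depends on the stepsize.
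\end{remark}

\subsection{Sketch of proof of Theorem \ref{thm:lower}}
The full proof is in Appendix \ref{app:lower}. Both players carry a bump of mass around a circle of length about $\tau^{-2}$, half a step apart. They interact through
\[
B=\int\frac{(u'v-uv')(u'+v')}{u+v},
\]
where $u$ and $v$ are their smoothed densities, raised by a floor $\rho$. This functional is convex-concave. Its curvature makes the discrete scheme gain energy at a rate of order $\tau^2$. Its homogeneity keeps the dissipation strictly smaller when $\rho=0$, and a floor $\rho\asymp\tau^2$ balances the two exactly.

To be $s$-smooth, $B$ must be multiplied by $\rho^{s-2}$, which gives the scale $\tau^{2s-2}$. We then add auxiliary strategies and a bounded bilinear term, chosen so that the motion of the bump is an exact orbit. One further pure strategy is better than every average of this orbit by a multiple of $\tau^{2s-2}$, but its mass never grows.

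\appendix
\section*{Appendix}
Section \ref{app:upper} proves Theorem \ref{thm:upper}. Section \ref{app:lower} constructs the travelling wave, which gives Theorem \ref{thm:lower} for small stepsizes. Section \ref{app:add} treats the remaining stepsizes and proves Proposition \ref{prop:elem} and Corollary \ref{cor:rates}. Constants in $\lesssim$ and $\mathcal O$ may depend on $s$ and on auxiliary parameters that have been fixed, but never on $\tau$, $N$, $\Delta$ or the game.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Subtract a constant so that $F(\nu^*,\mu^*)=0$; then $|F|\lesssim1$. We take $\tau$ small and assume $N\ge3/\tau$, since otherwise there is nothing to prove. Define the uniformly bounded affine functions
\begin{align*}
g_n(\nu)&:=F(\nu^n,\mu^n)+D_\nu F(\nu^n,\mu^n)[\nu-\nu^n],&&n\ge0,\\
k_n(\mu)&:=F(\nu^n,\mu^{n-1})+D_\mu F(\nu^n,\mu^{n-1})[\mu-\mu^{n-1}],&&n\ge1 .
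\end{align*}
Convexity-concavity gives $g_n\le F(\cdot,\mu^n)$ and $F(\nu^n,\cdot)\le k_n$. Put $I:=\{n:1/\tau\le n\le N-1/\tau\}$ and
\[
K(m,n):=k_m(\mu^n)-g_n(\nu^m)\ge0,\qquad \K_j:=\sum_{n\in I}K(n+j,n).
\]
A bounded shift of the index changes a sum of bounded terms over $I$ by $\mathcal O(1)$. We also set
\[
\varepsilon_n:=k_n(\mu^*)+\bigl(-g_n(\nu^*)\bigr)+K(n,n),\qquad \E:=\sum_{n=1}^N\varepsilon_n .
\]
Each of the three terms in $\varepsilon_n$ is nonnegative, by the saddle point property and $K\ge0$.

Let $p_n:=-\tau\sum_{i=0}^{n-1}g_i$ and $q_n:=\tau\sum_{i=1}^nk_i$. On bounded functions with the supremum norm, define $\psi_1(p):=\log\int e^p\dd\nu^0$ and $\psi_2(q):=\log\int e^q\dd\mu^0$. Their derivatives of each order $j\ge1$ are cumulants, and so are bounded by a constant depending only on $j$. We have $\nu^n=D\psi_1(p_n)$ and $\mu^n=D\psi_2(q_n)$. Let $H:=\psi_1(p_N)+\psi_2(q_N)$ be the energy. If $\KL(\nu|\nu^0)+\KL(\mu|\mu^0)\le\Delta$, then Jensen's inequality and the Gibbs variational principle give
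\begin{equation}\label{eq:gibbs}
N\bigl(F(\bar\nu^N,\mu)-F(\nu,\bar\mu^N)\bigr)\le\sum_{n=1}^Nk_n(\mu)-\sum_{n=0}^{N-1}g_n(\nu)\le\frac{H+\Delta}\tau .
\end{equation}
Applying the second inequality to the MNE yields
\begin{equation}\label{eq:E}
\E\le\frac{H+\Delta}\tau+\K_0+\mathcal O(1/\tau).
\end{equation}

\subsection{Regularity of the iterates}
Write $\partial z_n=z_{n+1}-z_n$. For real $r\ge1$ and $t\le1$, call a sequence in a normed space \emph{$r$-regular at scale $t$} if $\|\partial^jz_n\|\lesssim t^{\min\{j,r\}}$ for each $j\ge1$. A map is of class $C^r$ if its derivatives of orders $1,\dots,\lceil r\rceil-1$ are bounded, and the one of order $\lceil r\rceil-1$ is H\"older with exponent $r+1-\lceil r\rceil$.

Fix $M:=2(\ell+1)^2$. Let $\Dc$ be the central difference formula for the first derivative that is exact on polynomials of degree at most $2M$:
\[
\Dc z_n=\sum_{j=1}^Md_j(z_{n+j}-z_{n-j})=\sum_{j=1-M}^Mw_j\,\partial z_{n-j},\qquad w_j=w_{1-j},\quad\sum_jw_j=1 .
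\]

\begin{lemma}[Discrete chain rule]\label{lem:chain}
Let $z$ be $r$-regular at scale $t$, and let $\Phi$ be $C^r$ on a convex set containing it.
\begin{enumerate}
\item[(i)] For bounded $i$, $z_{n+i}-z_n=\sum_{1\le j<r}i^jb_{n,j}+\mathcal O(t^r)$, where $b_{n,j}=\mathcal O(t^j)$.
\item[(ii)] The sequence $\Phi(z)$ is $r$-regular at scale $t$.
\item[(iii)] If $1<r\le M$, then $\Dc\Phi(z)_n=D\Phi(z_n)[\Dc z_n]+\mathcal O(t^r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $r=1$ is immediate. In general, (i) is Newton's interpolation formula. Inserting it into the Taylor expansion of $\Phi$ at $z_n$ gives
\[
\Phi(z_{n+i})=\Phi(z_n)+D\Phi(z_n)[z_{n+i}-z_n]+\sum_{2\le j<r}i^jb'_{n,j}+\mathcal O(t^r),\qquad b'_{n,j}=\mathcal O(t^j).
\]
Taking differences in $i$ gives (ii), and applying $\Dc$ at $i=0$ gives (iii).
\end{proof}

\begin{lemma}\label{lem:iterates}
The sequences $p_n,q_n,\nu^n,\mu^n$ are $s$-regular at scale $\tau$.
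\end{lemma}
\begin{proof}
The sequences $p,q$ are $1$-regular. If they are $r$-regular, then so are $\nu,\mu$, by Lemma \ref{lem:chain}. The values $g_n(x)$ and $k_n(x)$ are $C^{s-1}$ functions of $(\nu^n,\mu^n)$ and $(\nu^n,\mu^{n-1})$, uniformly in $x$. Hence $g,k$ are $r$-regular when $r\le s-1$. Since $\partial p_n=-\tau g_n$ and $\partial q_n=\tau k_{n+1}$, the sequences $p,q$ are then $(r+1)$-regular. Finitely many such steps reach $s$.
\end{proof}

\subsection{Growth of the energy}
A direct Taylor expansion would give the next identity with an error of order $N\tau^{s-1}$. Summation by parts shows that the error is in fact quadratic in the roughness of the trajectory.

\begin{lemma}[Energy identity]\label{lem:energy}
We have $H/\tau=\sum_jw_j\K_j+\mathcal O(1/\tau+N\tau^{2s-2})$.
\end{lemma}
\begin{proof}
Put $\Theta(p):=\sum_{n\in I}D\psi_1(p_n)[\Dc p_n]$. We claim that
\begin{equation}\label{eq:theta}
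\Theta(p)=\psi_1(p_N)+\mathcal O(1+N\tau^{2s-1}).
\end{equation}
Let $W:=\lceil\tau^{-1/(\ell+1)}\rceil$ and $(Sp)_n:=W^{-1}\sum_{i=0}^{W-1}p_{n+i}$. Split $p=\tilde p+y$, where $y:=(\mathrm{Id}-S^M)^{\ell+1}p$.

The operator $\mathrm{Id}-S^M$ is $\partial$ composed with a convolution of $\ell^1$ norm $\mathcal O(W)$. Therefore $\|y_n\|\lesssim W^{\ell+1}\tau^s\lesssim\tau^{s-1}$. The sequence $\tilde p$ is $S^Mp$ followed by a fixed polynomial in $S$, and $\partial S$ has $\ell^1$ norm $2/W$. Hence $\|\partial^j\tilde p_n\|\lesssim W^{1-j}\tau\lesssim W^{-j}$ for $j\le M$, so $\tilde p$ is $M$-regular at scale $1/W$. Since $W^{-M}\le\tau^{2s}$, Lemma \ref{lem:chain}(iii) and telescoping give
\[
\Theta(\tilde p)=\sum_{n\in I}\Dc\psi_1(\tilde p)_n+\mathcal O(N\tau^{2s})=\psi_1(p_N)+\mathcal O(1+N\tau^{2s}).
\]
Here we used that $p_0=0$ and that $p$ moves by $\mathcal O(1)$ in $1/\tau$ steps.

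For $\lambda\in[0,1]$, the sequence $p^\lambda:=\tilde p+\lambda y$ is a convolution of $p$ with a kernel of bounded $\ell^1$ norm, so it is $s$-regular at scale $\tau$. As $\Dc$ is antisymmetric, summation by parts gives
\[
\frac{\dd}{\dd\lambda}\Theta(p^\lambda)=\sum_{n\in I}\Bigl(D^2\psi_1(p_n^\lambda)[\Dc p^\lambda_n,\cdot\,]-\Dc\bigl(D\psi_1(p^\lambda)\bigr)_n\Bigr)[y_n]+\mathcal O(1).
\]
The bracket is $\mathcal O(\tau^s)$, by Lemma \ref{lem:chain}(iii) with $\Phi=D\psi_1$. Integrating in $\lambda$ proves \eqref{eq:theta}.

The same argument applies to $q$ and $\psi_2$. Finally, $\Dc p_n=-\tau\sum_jw_jg_{n-j}$, and $w_j=w_{1-j}$ gives $\Dc q_n=\tau\sum_jw_jk_{n+j}$. Adding the two identities and shifting the index proves the lemma.
\end{proof}

\subsection{Small dissipation forces near-bilinearity}
In this subsection $s>2$. With all derivatives taken at $(\nu^*,\mu^*)$, define the bounded bi-affine payoff
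\[
A(\nu,\mu):=D_\nu F[\nu-\nu^*]+D_\mu F[\mu-\mu^*]+D_\nu D_\mu F[\nu-\nu^*,\mu-\mu^*].
\]
Define also the bounded residuals $e_n:=A(\cdot,\mu^n)-g_n$ and $e'_n:=k_n-A(\nu^n,\cdot)$, so that
\begin{equation}\label{eq:Ke}
K(m,n)=e_n(\nu^m)+e'_m(\mu^n).
\end{equation}
Each estimate on $e_n$ below has a counterpart for $e'_n$, obtained by exchanging the players and changing the sign of $F$.

For $\rho\in(0,1]$ write $\nu_\rho:=\nu^*+\rho(\nu-\nu^*)$, $\mu_\rho:=\mu^*+\rho(\mu-\mu^*)$ and $F_\rho(\nu,\mu):=\rho^{-2}F(\nu_\rho,\mu_\rho)$. Concavity and $F(\cdot,\mu^*)\ge0$ give
\[
\rho g_n(\nu)-\varepsilon_n\le g_n(\nu_\rho)\le F(\nu_\rho,\mu^n)\le\rho^{-1}F(\nu_\rho,\mu^n_\rho).
\]
Together with the symmetric statement, this shows that the tangent planes nearly survive the rescaling:
\begin{equation}\label{eq:zoom}
g_n\le F_\rho(\cdot,\mu^n)+\varepsilon_n/\rho,\qquad F_\rho(\nu^n,\cdot)\le k_n+\varepsilon_n/\rho .
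\end{equation}

\begin{lemma}[Rigidity at one time]\label{lem:one}
Let $a:=\min\{1,s-2\}$. For all $\nu\in\PX$ and $\rho\in(0,1]$,
\begin{equation}\label{eq:one}
e_n(\nu^n-\nu)\le3\varepsilon_n/\rho+C\rho^a\|\nu-\nu^n\|.
\end{equation}
If $s\ge3$, then $\sigma_n^2:=\operatorname{Var}_{\nu^n}(e_n)+\operatorname{Var}_{\mu^n}(e'_n)\lesssim\varepsilon_n\log(1/\tau)+\tau^{2s}$.
\end{lemma}
\begin{proof}
Let $U:=\rho^{-1}\bigl(F(\cdot,\mu^n_\rho)-(1-\rho)F(\cdot,\mu^*)\bigr)$. Concavity gives $U\ge F(\cdot,\mu^n)\ge g_n$. By \eqref{eq:zoom},
\[
U(\nu^n_\rho)\le\rho F_\rho(\nu^n,\mu^n)\le\rho k_n(\mu^n)+\varepsilon_n\le\rho g_n(\nu^n)+2\varepsilon_n\le g_n(\nu^n_\rho)+3\varepsilon_n .
\]
Thus $U(\nu_\rho)-U(\nu_\rho^n)\ge\rho g_n(\nu-\nu^n)-3\varepsilon_n$. On the other hand, for $\|\nu'-\nu^*\|\le2\rho$ and any direction $m$,
\[
DU(\nu')[m]=D_\nu F(\nu',\mu^*)[m]+\int_0^1D_\nu D_\mu F(\nu',\mu^n_{t\rho})[m,\mu^n-\mu^*]\,\dd t=A(m,\mu^n)+\mathcal O(\rho^a\|m\|).
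\]
Integrating from $\nu^n_\rho$ to $\nu_\rho$ proves \eqref{eq:one}.

Now let $a=1$ and $\hat e:=e_n-e_n(\nu^n)$. For $0<\lambda\le\sup|\hat e|$, put $f:=\operatorname{sign}(\hat e)\mathbf 1_{|\hat e|>\lambda}$ and $m_\lambda:=\nu^n(|\hat e|>\lambda)$. The probability measure $\nu:=\bigl(1-\frac12(f-f(\nu^n))\bigr)\nu^n$ satisfies $\|\nu-\nu^n\|\le m_\lambda$ and $e_n(\nu^n-\nu)\ge\lambda m_\lambda/2$. Taking $\rho$ to be a small multiple of $\lambda$ in \eqref{eq:one} gives $m_\lambda\lesssim\varepsilon_n/\lambda^2$. The variance equals $\int2\lambda m_\lambda\,\dd\lambda$, and splitting this integral at $\lambda=\tau^s$ concludes the proof.
\end{proof}

Estimate \eqref{eq:one} stops improving at $s=3$. Higher smoothness does help when $e_n$ is tested against another iterate.

\begin{lemma}[Rigidity at two times]\label{lem:two}
Let $s>3$, and suppose that $\dd\nu^m/\dd\nu^n$ and $\dd\mu^m/\dd\mu^n$ take values in $[\frac12,2]$. Then, uniformly in $\rho\in(0,1]$,
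\[
|e_n(\nu^m)|\lesssim\delta:=(\varepsilon_n+\varepsilon_m)/\rho+\rho^{s-2}.
\]
\end{lemma}
\begin{proof}
Put $\varepsilon:=\varepsilon_n+\varepsilon_m$. Consider the triangles
\[
T:=\operatorname{conv}\{0,(2,-1),(-1,2)\}\ \supset\ T':=\operatorname{conv}\{0,(1,0),(0,1)\}.
\]
We identify $a\in T$ with $\nu^*+a_1(\nu^n-\nu^*)+a_2(\nu^m-\nu^*)$, which is a probability measure by hypothesis. In the same way, $b\in T$ denotes a strategy of the second player. Taylor's formula gives, on $T\times T$,
\[
F_\rho(a,b)=\sum_{j=1}^\ell\rho^{j-2}f_j(a,b)+\mathcal O(\rho^{s-2}),
\]
where $f_j$ is a homogeneous polynomial of degree $j$. Moreover $A(a,b)=f_1(a,b)+f_2(a,b)-f_2(a,0)-f_2(0,b)$. Let $Z$ be the largest absolute coefficient of $\Pi:=\sum_{j\ge3}\rho^{j-2}f_j$. We repeatedly use that all norms on polynomials of degree at most $\ell$ in at most four variables are equivalent.

\emph{Step 1: comparison with $A$ at a smaller scale.} For $i\in\{n,m\}$ we have
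\[
0\le D_\nu F(\nu^*,\mu^*)[\nu^i-\nu^*]\le F(\nu^i,\mu^*)\le\varepsilon,
\]
and symmetrically for $\mu^i$. Hence $f_1=\mathcal O(\varepsilon)$. By convexity, $0\le F_\rho(a,0)\le\varepsilon/\rho$ on $T'$, so $f_2(a,0)$ has coefficients $\mathcal O(\delta)$. The same holds for $f_2(0,b)$. Consequently, on $T\times T$ and uniformly in $\lambda\in(0,1]$,
\[
F_\rho-A=\Pi+\mathcal O(\delta),\qquad F_{\lambda\rho}-A=\mathcal O(Y),\qquad Y:=\delta/\lambda+\lambda Z .
\]

\emph{Step 2: the residuals are $\mathcal O(Y)$.} By \eqref{eq:zoom} at scale $\lambda\rho$, we have $e_i,e_i'\ge-CY$ on $T$. Since $e_i(\nu^i)+e'_i(\mu^i)=K(i,i)\le\varepsilon$, both summands are $\mathcal O(Y)$. The reflected point $2\nu^n-\nu^m$ lies in $T$, so
\[
-CY\le e_n(\nu^m)=2e_n(\nu^n)-e_n(2\nu^n-\nu^m)\lesssim Y .
\]
Also $e_n(\nu^*)=\mathcal O(\varepsilon)$. Thus $e_n=\mathcal O(Y)$ on $T'$, and the same holds for $e_m,e_n',e_m'$.

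\emph{Step 3: closing the estimate.} Fix $\nu\in T'$. By \eqref{eq:zoom} at scale $\rho$ and Step 2, the concave function $F_\rho(\nu,\cdot)-A(\nu,\cdot)$ is at least $-CY$ at $\mu^n$ and $\mu^m$. At $\mu^*$ it is at least $-\varepsilon$. Hence it is at least $-CY$ on $T'$. The symmetric argument gives the upper bound $CY$. So $\Pi=\mathcal O(Y)$ on $T'\times T'$, that is, $Z\le C(\delta/\lambda+\lambda Z)$. Choosing $\lambda$ to be a small constant gives $Z\lesssim\delta$ and $Y\lesssim\delta$. Step 2 now proves the lemma.
\end{proof}

\subsection{Two estimates on the diagonal sums}
\begin{lemma}[The sums are nearly affine]\label{lem:flat}
Fix an integer $R$ and $\theta>0$. For small $\tau$,
\[
\Gamma:=\max_{|j|\le R}|\K_{j+1}-2\K_j+\K_{j-1}|\le\theta\E+\mathcal O(1+N\tau^{2s-2-\eta}).
\]
\end{lemma}
\begin{proof}
If $s=2$, define $e_n,e_n'$ with $A=0$, so that \eqref{eq:Ke} holds for every $s$. Then
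\[
\K_j=\sum_{n\in I}\bigl(e_n(\nu^{n+j})+e'_n(\mu^{n-j})\bigr)+\mathcal O(1).
\]
It suffices to bound $\sum_{n\in I}|e_n(\partial^2\nu^{n+i})|$ for $|i|\le R+1$, as the terms with $e'_n$ are treated in the same way. The sequence $p_m-\psi_1(p_m)$ of log-densities is $2$-regular, so $\partial^2\nu^{n+i}$ has density $\mathcal O(\tau^2)$ with respect to $\nu^n$. This settles $s=2$.

For $2<s\le3$, apply \eqref{eq:one} to the probability measures $\nu^n\pm c\tau^{-2}\partial^2\nu^{n+i}$, with $c$ a small constant. This gives $|e_n(\partial^2\nu^{n+i})|\lesssim\tau^2(\varepsilon_n/\rho+\rho^{s-2})$. It remains to take $\rho$ equal to a large multiple of $\tau^2$.

Let $s>3$. Put $W:=\lfloor\tau^{-1+\eta/(2s-2)}\rfloor$. Fix $n\in I$, and let $m$ range over the window $[n_0,n_0+W]\subset[1,N]$, where $n_0:=n-R-1$. Run Algorithm 2 with the payoff $A$ from the state at time $n_0$, and denote its iterates by $\hat p_m,\hat q_m,\hat\nu^m,\hat\mu^m$. Since $W\tau\to0$, the measures $\nu^m,\hat\nu^m$ have densities $1+o(1)$ with respect to $\nu^n$, and likewise for the second player.

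Let $X_m$ be the standard deviation of $p_m-\hat p_m$ under $\nu^n$ plus that of $q_m-\hat q_m$ under $\mu^n$. We have $\dd\nu^m/\dd\hat\nu^m\propto e^{p_m-\hat p_m}$, and the exponent is uniformly bounded. Centering it shows that the density of $\nu^m-\hat\nu^m$ is $\mathcal O(X_m)$ in $L^2(\nu^n)$. The same holds for $\mu^m-\hat\mu^m$. Furthermore,
\[
\partial(p-\hat p)_m=\tau e_m-\tau A(\cdot,\mu^m-\hat\mu^m),\qquad
\partial(q-\hat q)_m=\tau e'_{m+1}+\tau A(\nu^{m+1}-\hat\nu^{m+1},\cdot).
\]
Hence $X_{m+1}\le(1+C\tau)X_m+C\tau(\sigma_m+\sigma_{m+1})$. The Gronwall and Cauchy-Schwarz inequalities give
\begin{equation}\label{eq:shadow}
|e_n(\nu^m-\hat\nu^m)|\lesssim\sigma_nX_m\lesssim\tau\sum_{j=n_0}^m(\sigma_n^2+\sigma_j^2).
\end{equation}

Fix an integer $J$ with $(W\tau)^J\le\tau^{2s}$. Up to a constant factor, the bi-affine payoff $A$ is smooth of every order. By Lemma \ref{lem:iterates}, the sequence $f_m:=e_n(\hat\nu^m)$ therefore satisfies $|\partial^Jf_m|\lesssim\tau^J$. So on the window $f$ is within $\mathcal O((W\tau)^J)$ of its Newton polynomial of degree less than $J$. For large $W$, equivalence of norms bounds the second derivative of such a polynomial by $CW^{-2}$ times its mean absolute value at the integers of the window. Thus
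\[
|\partial^2f_{n+i}|\lesssim W^{-3}\sum_{m=n_0}^{n_0+W}|f_m|+\tau^{2s}.
\]
Bound each $|f_m|$ by Lemma \ref{lem:two} and \eqref{eq:shadow}. Use \eqref{eq:shadow} again, now with bounded $m-n_0$, to pass from $\partial^2f_{n+i}$ to $e_n(\partial^2\nu^{n+i})$. Summing over $n$ gives
\[
\sum_{n\in I}|e_n(\partial^2\nu^{n+i})|\lesssim W^{-2}\bigl(\E/\rho+N\rho^{s-2}\bigr)+\tau\sum_{n=1}^N\sigma_n^2+N\tau^{2s}.
\]
By Lemma \ref{lem:one}, the middle term is $\mathcal O(\tau\log(1/\tau)\E+N\tau^{2s})$. Take $\rho$ equal to a large multiple of $W^{-2}$, and note that $W^{-(2s-2)}\lesssim\tau^{2s-2-\eta}$.
\end{proof}

\begin{lemma}[The sums grow with the lag]\label{lem:grow}
There is $C_s$, depending only on $s$, such that for every large fixed integer $L$ and small $\tau$,
\[
\K_0+\K_1\le\frac{C_s}L\sum_{i=1}^\ell(\K_{iL}+\K_{1-iL})+\mathcal O(1+N\tau^{2s}).
\]
\end{lemma}
\begin{proof}
Put $u_j:=\nu^{n+j}-\nu^n$ and $\phi(u):=F(\nu^n+u,\mu^n)-g_n(\nu^n+u)$. Then $\phi$ is convex and nonnegative, and
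\[
\phi(0)=0,\qquad\phi(u_1)=K(n+1,n),\qquad\phi(u_j)\le K(n+j,n).
\]
Bounded linear combinations of $u_1,\dots,u_{\ell L}$ have density $\mathcal O(\tau)$ with respect to $\nu^n$, so they lie in the domain of $\phi$.

Let $a_0,\dots,a_\ell$ be the Lagrange weights for interpolating at $1/L$ from the nodes $0,\dots,\ell$. Then $\sum_iia_i=1/L$, and $|a_i|\le C_s/L$ for $i\ge1$. Put $a^\circ:=2/(L\ell(\ell+1))$, so that also $\sum_iia^\circ=1/L$, and set
\[
u(t):=\sum_{i=1}^\ell\bigl((1-t)a^\circ+ta_i\bigr)u_{iL}.
\]
Lemma \ref{lem:chain}(i) gives $u(1)=u_1+\mathcal O(\tau^s)$ and $u(1)-u(0)=\mathcal O(\tau^2)$. By Taylor's formula, $\phi(u(t))$ is within $\mathcal O(\tau^{2s})$ of a polynomial of degree at most $\ell$ on $[0,1]$.

On an interval $[0,t_0]$ depending only on $s$, the coefficients in $u(t)$ lie in $[0,C_s/L]$. There, convexity gives $\phi(u(t))\le\frac{C_s}L\sum_i\phi(u_{iL})$. Extrapolating the polynomial gives the same bound at $t=1$, with a larger $C_s$ and an additive $\mathcal O(\tau^{2s})$.

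Finally, $\phi(u+y)\le\phi(u+y)+\phi(u-y)\le2\phi(u)+\mathcal O(\|y\|^2)$. Taking $u=u(1)$ and $y=u_1-u(1)$, we obtain
\[
K(n+1,n)\le\frac{C_s}L\sum_{i=1}^\ell K(n+iL,n)+\mathcal O(\tau^{2s}).
\]
The same argument for $k_n-F(\nu^n,\cdot)$, based at $\mu^{n-1}$, bounds $K(n,n)$ in terms of $K(n,n-1+iL)$. Summing over $n\in I$ completes the proof.
\end{proof}

\subsection{Conclusion of the proof}
Fix $L\ge2\ell C_s$ large enough for Lemma \ref{lem:grow}, and put $R:=\max\{M,\ell L\}$. For a sequence that is affine in $j$, the sum of the terms with indices $j$ and $1-j$ is constant. Hence
\[
\K_j+\K_{1-j}\le\K_0+\K_1+\mathcal O(\Gamma),\qquad|j|\le R .
\]
Inserting this into Lemma \ref{lem:grow} gives $\K_0+\K_1\lesssim\Gamma+1+N\tau^{2s}$. All the sums are nonnegative, so the same bound holds for every $\K_j$ with $|j|\le R$. Lemma \ref{lem:energy} and \eqref{eq:E} now give
\[
\max\{H/\tau,\ \E\}\le C_s'\bigl(\Gamma+\Delta/\tau+N\tau^{2s-2}\bigr),
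\]
where $C_s'$ depends only on $s$. Apply Lemma \ref{lem:flat} with $\theta=1/(2C_s')$ and absorb $\E/2$ into the left-hand side. We obtain $H/\tau\lesssim\Delta/\tau+N\tau^{2s-2-\eta}$, and \eqref{eq:gibbs} proves the theorem. \qed

\section{Proof of Theorem \ref{thm:lower} for small stepsizes}\label{app:lower}
Let $\tau$ be small and $h:=\tau/2$. We construct a payoff with $F(\nu,\mu)=-F(\mu,\nu)$, which is $s$-smooth after division by a constant depending only on $s$. We also construct probability measures $(z_t)_{t\in\mathbb R}$ such that
\begin{equation}\label{eq:wave}
z_{t+h}\propto e^{-\tau\frac{\delta F}{\delta\nu}(z_{t-h},z_t,\cdot)}z_{t-h}\qquad\text{for all }t .
\end{equation}
By antisymmetry, $\nu^n=z_{(2n-1)h}$ and $\mu^n=z_{2nh}$ then form an orbit of Algorithm 2.

\subsection{The bump and the nonlinear term}
Let $C_0$ be a large absolute constant, fixed in Lemma \ref{lem:balance}. Choose $P\in[C_0\tau^{-2},2C_0\tau^{-2}]$ of the form $P=n_*\tau/\sqrt2$ with $n_*\in\mathbb N$. Put $\T:=\mathbb R/P\mathbb Z$ and $\omega:=2\pi/P$. Frequencies $\xi$ range over $\omega\mathbb Z$, and $\hat f(\xi):=\int_\T f(x)e^{-\mathrm i\xi x}\dd x$.

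This choice of $P$ avoids resonances. For $k\ge1$, the distance from $k\sqrt2$ to $\mathbb Z$ is at least $1/(4k)$, so $|\sin(k\omega h)|=|\sin(\pi k\sqrt2/n_*)|\ge1/(2kn_*)$. If $\xi=k\omega>\pi/\tau$, then $k,n_*\lesssim\xi^3$. Therefore
\begin{equation}\label{eq:dioph}
|\sin(\xi h)|\gtrsim\xi^{-6}\qquad\text{whenever }\xi h>\pi/2 .
\end{equation}

Let $Q_a(x):=\frac1\pi\sum_{j\in\mathbb Z}a/(a^2+(x+jP)^2)$ be the Poisson kernel, for which $\hat Q_a(\xi)=e^{-a|\xi|}$. Our bump is the even function $\zeta:=Q_1^3/(2\int_\T Q_1^3)$, of mass $\frac12$. It satisfies
\begin{equation}\label{eq:zeta}
(\log\zeta)'(x)=3\mathrm i\omega\sum_{\xi\ne0}\operatorname{sign}(\xi)e^{-|\xi|}e^{\mathrm i\xi x},\qquad\hat\zeta(\xi)\gtrsim(1+|\xi|)^2e^{-|\xi|}.
\end{equation}
The first formula follows from $Q_1(x)\propto|1-e^{-\omega+\mathrm i\omega x}|^{-2}$. For the second, note that $\int Q_1^3\lesssim1$ and
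\[
\widehat{Q_1^3}(\xi)=P^{-2}\sum_{\xi_1+\xi_2+\xi_3=\xi}e^{-|\xi_1|-|\xi_2|-|\xi_3|}.
\]
For $\xi\ge0$, keep only the terms with $\xi_1,\xi_2\in[0,(1+\xi)/2]$, each of which is at least $e^{-\xi-2}$.

The space $\X$ will contain $\T$, and $z_t$ will have density $\zeta(\cdot-t)$ there. Let $w:=Q_{10}$, so that $|w'|\le w\lesssim1$ and $|w^{(j)}|\lesssim w$ for each $j$. For $\rho\in[1/P,C_0\tau^2]$, put $u_\nu:=\rho+w*(\nu|_\T)$ and
\[
B(\nu,\mu):=\int_\T b(u_\nu,u_\nu',u_\mu,u_\mu')\,\dd x,
\]
where
\[
b(u,u',v,v'):=\frac{(u'v-uv')(u'+v')}{u+v}=v\,\frac{(u'+v')^2}{u+v}-v'(u'+v').
\]
The first expression shows that $B$ is antisymmetric. The second shows that it is convex in $\nu$, and hence concave in $\mu$.

On the cone $\{|u'|\le u,\ |v'|\le v\}\setminus\{0\}$, the function $b$ is smooth and homogeneous of degree two. Its derivatives of order $j$ are therefore $\mathcal O((u+v)^{2-j})$. A direction $m$ changes $u$ and $u'$ pointwise by at most $w*|m|$, whose $L^1$ and $L^\infty$ norms are $\mathcal O(\|m\|)$. Since $2\rho\le u_\nu+u_\mu\lesssim1$, we obtain $\|DB\|\lesssim1$ and $\|D^jB\|\lesssim\rho^{2-j}$ for $j\ge2$. Interpolating between consecutive orders and using $\rho\gtrsim\tau^2$ shows that
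\begin{equation}\label{eq:Bsmooth}
\tau^{2s-4}B\ \text{ is $s$-smooth up to a constant factor.}
\end{equation}

\subsection{Balancing the energy}
Let $G_t$ be the tangent plane of $B(\cdot,z_t)$ at $z_{t-h}$. Write
\[
v:=u_{z_0},\qquad c:=\frac{v'}v,\qquad m:=\frac{v'+v'(\cdot+h)}{v+v(\cdot+h)},
\]
\[
J:=\int_\T v^2(m-c)^2,\qquad I_1:=\int_\T m^2v,\qquad I_2:=\int_\T v^2c'^2 .
\]
The tangent plane of $(x,y)\mapsto x^2/y$ at a point with $x/y=m$ is $2mx-m^2y$. Hence
\begin{equation}\label{eq:G}
G_0(\nu)=\int_\T\bigl((2m-c)v\,u_\nu'-m^2v\,u_\nu\bigr)-J .
\end{equation}
Put $v_0:=w*\zeta$. We have $|v^{(j)}|\lesssim v_0\le v$ for $j\ge1$, and a shift by $h$ changes $v$ and $v_0$ by a factor $1+\mathcal O(h)$. So $(2m-c)v$, $m^2v$, $vc'$ and $vc''$ are all $\mathcal O(v_0)$, with absolute constants.

As a function on $\X$, $G_0$ equals the bounded constant $-J-\rho I_1$ outside $\T$. On $\T$ it is this constant plus convolutions of $w$ and $w'$ with functions of bounded $L^1$ norm. Thus
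\begin{equation}\label{eq:Ghat}
|\hat G_0(\xi)|\lesssim(1+|\xi|)e^{-10|\xi|},\qquad\xi\ne0 .
\end{equation}
Write $\varphi(t):=G_0(z_t)=\sum_\xi\varphi_\xi e^{\mathrm i\xi t}$. Then $|\varphi_\xi|\lesssim P^{-1}(1+|\xi|)e^{-10|\xi|}$ for $\xi\ne0$.

\begin{lemma}[Choice of the floor]\label{lem:balance}
For $C_0$ large and $\tau$ small, we have $I_1\asymp1$, and there is $\rho\in[1/P,C_0\tau^2]$ such that
\[
\Sigma(\rho):=\sum_{\xi\ne0}\varphi_\xi\frac{\xi h}{\sin(\xi h)}=0 .
\]
\end{lemma}
\begin{proof}
The estimates above bound $I_1$ and $I_2$ by absolute constants. As $\tau\to0$, the function $v$ converges locally in $C^2$, uniformly in $\rho$, to a fixed positive integrable function on $\mathbb R$. The logarithm of this limit is not affine. Hence, for small $\tau$, both $I_1$ and $I_2$ are also bounded below by positive absolute constants.

From \eqref{eq:G} we read off
\begin{equation}\label{eq:mean}
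\varphi(0)=-2J,\qquad\varphi_0=-J-\Bigl(\rho+\frac1{2P}\Bigr)I_1 .
\end{equation}
Next, $m-c=\frac{v(\cdot+h)}{v+v(\cdot+h)}\bigl(c(\cdot+h)-c\bigr)$, so $v(m-c)=\frac h2vc'+\mathcal O(h^2v_0)$. This gives $J=\frac{h^2}4I_2+\mathcal O(h^3)$. Integrating by parts and using $v''=v(c'+c^2)$, we also find
\[
\varphi''(0)=\int_\T(v'v'''-c^2vv'')+\mathcal O(h)=-\int_\T v^2(c'^2+3c^2c'+2c^4)+\mathcal O(h)=-I_2+\mathcal O(h),
\]
because $v^2(3c^2c'+2c^4)=(v^2c^3)'$.

For $|x|\le\pi/2$ we have $x/\sin x=1+x^2/6+\mathcal O(x^4)$. By \eqref{eq:dioph}, the frequencies with $|\xi|h>\pi/2$ contribute an exponentially small amount. Therefore
\[
\Sigma(\rho)=\varphi(0)-\varphi_0-\frac{h^2}6\varphi''(0)+\mathcal O(h^4)=\Bigl(\rho+\frac1{2P}\Bigr)I_1-\frac{h^2}{12}I_2+\mathcal O(h^3).
\]
If $C_0$ is large and then $\tau$ is small, this is negative at $\rho=1/P$ and positive at $\rho=C_0\tau^2$. The series converges uniformly in $\rho$, so $\Sigma$ is continuous and has a zero.
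\end{proof}

Fix this $\rho$. For $\xi>0$ put $a_\xi:=2h\operatorname{Re}\varphi_\xi/\sin(\xi h)$, and let $\Psi(t):=\sum_{\xi>0}a_\xi\sin\xi t$. Then
\begin{equation}\label{eq:Psi}
\frac{\Psi(t+h)-\Psi(t-h)}\tau=\frac{\varphi(t)+\varphi(-t)}2-\varphi_0,\qquad\sum_{\xi>0}\xi a_\xi=0,\qquad|a_{k\omega}|\lesssim\frac{e^{-9k\omega}}k .
\end{equation}

\subsection{Auxiliary strategies}
An antisymmetric bilinear term cannot cancel the even part of $\varphi$. We cancel it with small rotating populations. Each one contributes a multiple of
\[
\beta_{\xi,\xi'}(t):=\sin\xi t+\sin\xi't-\sin(\xi+\xi')t .
\]
The following decomposition is a weighted dual form of the stability of additive functions, and its doubling step is that of Hyers \cite{Hye}.

\begin{lemma}\label{lem:blocks}
There are countably many reals $y_i$ and positive frequencies $\xi_i,\xi_i'$ such that, with $\chi_i:=\xi_i+\xi_i'$,
\[
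\Psi=\sum_iy_i\beta_{\xi_i,\xi_i'},\qquad\sum_i|y_i|\Bigl(\frac1{\log P}+\chi_ie^{5\chi_i}\Bigr)\lesssim1 .
\]
\end{lemma}
\begin{proof}
Call the second sum the cost of a representation. Fix $k_*$ with $\xi_*:=k_*\omega\in[1,2]$, and put $E_\xi(t):=\sin\xi t-(\xi/\xi_*)\sin\xi_*t$. By \eqref{eq:Psi}, $\Psi=\sum_{\xi>0}a_\xi E_\xi$. For $\xi=k\omega$, direct expansion gives
\[
E_\xi=\frac1{k_*}\sum_{j=1}^{k_*}\beta_{\xi,j\omega}-\frac1{k_*}\sum_{j=1}^k\beta_{j\omega,\xi_*},\qquad E_\xi=\frac12\beta_{\xi,\xi}+\frac12E_{2\xi}.
\]
If $\xi\ge\xi_*$, the first identity represents $E_\xi$ at cost $\mathcal O(e^{6\xi})$. If $\xi<\xi_*$, iterate the second identity $d$ times, until $2^d\xi\in[\xi_*,2\xi_*)$, and then use the first. The cost is at most a constant times
\[
\sum_{j<d}2^{-j}\Bigl(\frac1{\log P}+2^j\xi\Bigr)+2^{-d}\lesssim\frac1{\log P}+\sqrt\xi .
\]
The total cost is therefore at most a constant times
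\[
\sum_{k<k_*}\frac1k\Bigl(\frac1{\log P}+\sqrt{k\omega}\Bigr)+\sum_{k\ge k_*}\frac{e^{-3k\omega}}k\lesssim1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:torus}
Let $\alpha>0$ and $\varsigma=\pm1$. Let $\theta\in(\mathbb R/2\pi\mathbb Z)^2$ have density proportional to $e^V$, where $V(\theta)=\alpha(\cos\theta_1+\cos\theta_2+\varsigma\sin(\theta_1+\theta_2))$. Then the odd part of $t\mapsto\mathbb E\,V(\theta+t(\xi,\xi'))$ is $-\varsigma\gamma(\alpha)\beta_{\xi,\xi'}(t)$, where $\gamma(\alpha)\gtrsim\min\{\alpha,\alpha^3\}$.
\end{lemma}
\begin{proof}
The identity $\mathbb E\nabla V=0$ gives $\mathbb E\sin\theta_1=\mathbb E\sin\theta_2=\varsigma\,\mathbb E\cos(\theta_1+\theta_2)$. So the odd part is $-\alpha\,\mathbb E[\sin\theta_1]\,\beta_{\xi,\xi'}$. The map $\theta\mapsto-\theta$ reverses $\varsigma$, so we may take $\varsigma=1$ and $\gamma(\alpha)=\alpha\,\mathbb E\sin\theta_1$.

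The marginal density of $\theta_1$ is proportional to $e^{\alpha\cos\theta_1}\mathsf I_0(\alpha\sqrt{2+2\sin\theta_1})$, where the modified Bessel function $\mathsf I_0$ is increasing on $[0,\infty)$. Comparing $\theta_1$ with $-\theta_1$ shows that $\mathbb E\sin\theta_1>0$ for all $\alpha$. As $\alpha\to0$, expansion gives $\mathbb E\sin\theta_1\sim\alpha^2/4$. As $\alpha\to\infty$, the law concentrates at the unique maximizer $(\pi/6,\pi/6)$ of $V$, so $\mathbb E\sin\theta_1\to\frac12$. Continuity in $\alpha$ completes the proof.
\end{proof}

Let $\kappa:=\kappa_0\tau^{2s-4}$. To each $i$ with $y_i\ne0$ attach a torus $\X_i$, the potential $V_i$ of Lemma \ref{lem:torus} and a mass $\pi_i$, with parameters
\[
\alpha_i:=\min\{\log P,\ e^{-\chi_i}/\chi_i\},\qquad\varsigma_i:=-\operatorname{sign}y_i,\qquad\pi_i:=\kappa|y_i|/\gamma(\alpha_i).
\]
We have $e^{\chi_i}/\gamma(\alpha_i)\lesssim1/\log P+\chi_ie^{5\chi_i}$. By Lemma \ref{lem:blocks}, a small constant $\kappa_0$ ensures that
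\begin{equation}\label{eq:mass}
\sum_i\pi_ie^{\chi_i}\le\tfrac14 .
\end{equation}
Let $\X$ be the disjoint union of $\T$, the tori $\X_i$ and a point $o$. On $\X_i$, let $z_t$ have mass $\pi_i$ and density proportional to $\exp V_i(\theta-t(\xi_i,\xi_i'))$. Put the remaining mass, which is at least $\frac14$, at $o$. The family $z_t$ is $P$-periodic. Define
\[
\Lambda_t:=-\frac1\tau\log\frac{\dd z_{t+h}}{\dd z_{t-h}},\qquad R_t:=\Lambda_t-\kappa G_t+\kappa\varphi_0,\qquad r(t):=R_0(z_t).
\]
Here $\Lambda_t$ is the gradient that \eqref{eq:wave} requires, and $R_t$ is the part of it that the bilinear term must supply. Translation invariance gives $R_{t'}(z_t)=r(t-t')$.

We claim that $r$ is odd. On $\T$, the function $\Lambda_0$ is odd and $\zeta$ is even, so the circle makes an odd contribution to $\Lambda_0(z_t)$. The torus $\X_i$ contributes $\pi_i(\Phi_i(t+h)-\Phi_i(t-h))/\tau$, where $\Phi_i(t):=\mathbb E\,V_i(\theta+t(\xi_i,\xi_i'))$. By Lemmas \ref{lem:blocks} and \ref{lem:torus}, the odd part of $\sum_i\pi_i\Phi_i$ is $\kappa\Psi$. By \eqref{eq:Psi}, $\Lambda_0(z_t)$ then has the same even part as $\kappa(\varphi(t)-\varphi_0)$. This proves the claim.

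\subsection{The bilinear term}
\begin{lemma}\label{lem:kernel}
There is a real continuous antisymmetric kernel $A$ on $\X\times\X$, with $|A|\lesssim1$, such that
\[
\int A(x,y)\,z_t(\dd y)=R_t(x),\qquad A(o,y)=-\frac{\kappa I_1}P\mathbf 1_\T(y).
\]
\end{lemma}
\begin{proof}
Expand $R_t(x)=\sum_\xi R^\xi(x)e^{\mathrm i\xi t}$ and $r(t)=\sum_\xi r_\xi e^{\mathrm i\xi t}$. The functions $\lambda_\xi(y):=\mathbf 1_\T(y)e^{\mathrm i\xi y}/\hat\zeta(\xi)$ satisfy $\lambda_\xi(z_t)=e^{\mathrm i\xi t}$. Define the real kernels
\[
A_0(x,y):=\sum_\xi R^\xi(x)\lambda_\xi(y),\qquad A_1(x,y):=\sum_\xi r_\xi\lambda_{-\xi}(x)\lambda_\xi(y),
\]
and set $A(x,y):=A_0(x,y)-A_0(y,x)+A_1(x,y)$. As $r$ is odd, $r_{-\xi}=-r_\xi$. So $A_1$ is antisymmetric, and hence so is $A$.

Clearly $\int A_0(x,y)z_t(\dd y)=R_t(x)$. Moreover, $R_{t'}(z_t)=r(t-t')$ gives $R^\xi(z_t)=r_{-\xi}e^{-\mathrm i\xi t}$. Hence $\int A_0(y,x)z_t(\dd y)=\int A_1(x,y)z_t(\dd y)$, which proves the first identity. By \eqref{eq:G} and \eqref{eq:mean}, $R_t(o)=\kappa(\varphi_0+J+\rho I_1)=-\kappa I_1/(2P)$. Since $\lambda_0=2\cdot\mathbf 1_\T$ and every $\lambda_\xi$ vanishes at $o$, the second identity follows.

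It remains to bound the series. The coefficient $R^0$ is bounded. For $\xi\ne0$ and $x\in\T$, \eqref{eq:zeta} and \eqref{eq:Ghat} give $|R^\xi(x)|\lesssim P^{-1}e^{-|\xi|}$. For $x\in\X_i$, the only nonzero frequencies are $\pm\xi_i,\pm\xi_i',\pm\chi_i$, and their coefficients are $\mathcal O(\alpha_i\chi_i)=\mathcal O(e^{-\chi_i})$. In both cases, \eqref{eq:zeta} gives $\sum_\xi|R^\xi(x)|/\hat\zeta(\xi)\lesssim1$, so $A_0$ is bounded.

Similarly, for $\xi\ne0$ the circle contributes $\mathcal O(P^{-1}e^{-|\xi|}\hat\zeta(\xi))$ to $r_\xi$. The torus $\X_i$ contributes $\mathcal O(\pi_ie^{-\chi_i})$ at each of its frequencies. Since $r_0=0$, \eqref{eq:mass} gives
\[
|A_1|\le\sum_\xi\frac{|r_\xi|}{\hat\zeta(\xi)^2}\lesssim\frac1P\sum_\xi\frac1{(1+|\xi|)^2}+\sum_i\pi_ie^{\chi_i}\lesssim1 .
\]
The series converge uniformly on each product of two components of $\X$, so $A$ is continuous.
\end{proof}

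\subsection{Conclusion of the proof}
Set
\[
F(\nu,\mu):=\iint A(x,y)\,\nu(\dd x)\mu(\dd y)+\kappa B(\nu,\mu).
\]
This payoff is antisymmetric and convex-concave. By \eqref{eq:Bsmooth} and Lemma \ref{lem:kernel}, it is $s$-smooth up to a constant factor. Up to an additive constant, its flat derivative in $\nu$ at $(z_{t-h},z_t)$ is $R_t+\kappa G_t=\Lambda_t+\kappa\varphi_0$. This proves \eqref{eq:wave}.

Since $u_{\delta_o}=\rho$, we have $B(\delta_o,\mu)=-\rho\int_\T(u_\mu')^2/(\rho+u_\mu)\le0$. Hence, for all $\mu$,
\[
F(\delta_o,\mu)\le-\frac{\kappa I_1}P\mu(\T)\le0 .
\]
By antisymmetry, $(\delta_o,\delta_o)$ is an MNE. Its total relative entropy with respect to $(z_{-h},z_0)$ is at most $2\log4<3$. Any convex combinations $\bar\nu,\bar\mu$ of the iterates give mass $\frac12$ to $\T$. Therefore
\[
\NI_3(\bar\nu,\bar\mu)\ge F(\bar\nu,\delta_o)-F(\delta_o,\bar\mu)\ge\frac{\kappa I_1}P\gtrsim\tau^{2s-2}.
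\]
Replacing $(F,\tau)$ by $(F/L,L\tau)$, with $L$ depending only on $s$, proves Theorem \ref{thm:lower} for all $\tau\le\tau_1(s)$. \qed

\begin{remark}[Feasible sets with bounded log-densities]\label{rem:feasible}
In \cite{LMS}, the entropic feasible sets consist of the measures whose log-density with respect to a reference measure $\pi$ obeys a given bound. Let $\pi$ be uniform on each component of $\X$, with the same masses as $z_t$. All $z_t$ have log-density $\mathcal O(\log(1/\tau))$ with respect to $\pi$, and so does $(1-\tau^3)\delta_o+\tau^3\pi$. For $s=2$, using this comparator in place of $\delta_o$ changes the error by $\mathcal O(\tau^3)$. The lower bound of order $\tau^2$ therefore persists on such feasible sets. They contain the entire orbit and have Bregman radius $\mathcal O(\log(1/\tau))$.
\end{remark}

\section{Proofs of additional results}\label{app:add}
\subsection{Proof of Proposition \ref{prop:elem} and of Theorem \ref{thm:lower} for the remaining stepsizes}
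Let $\mathbb S:=\mathbb R/2\pi\mathbb Z$ and $\X:=\mathbb S\sqcup\{o\}$. Let $z_t$ have mass $\frac12$ at $o$ and density proportional to $e^{\alpha\cos(x-t)}$ on $\mathbb S$. With $\phi(\nu):=\int_{\mathbb S}e^{\mathrm ix}\nu(\dd x)$, we have $\phi(z_t)=re^{\mathrm it}$, where $r\in(0,\frac12)$ increases with $\alpha$. For $b\ge0$, consider the antisymmetric convex-concave payoff
\[
F(\nu,\mu):=a\operatorname{Im}\bigl(\phi(\mu)\overline{\phi(\nu)}\bigr)+b\bigl(f(\nu)-f(\mu)\bigr),\qquad f(\nu):=\frac{|\phi(\nu)|^2}{1+\nu(\mathbb S)}+\frac{4r^2}9\nu(\mathbb S).
\]
Its flat derivative in $\nu$ at $(z_t,z_t)$ is $0$ at $o$, and equals $-ar\sin(x-t)+\frac43br\cos(x-t)$ on $\mathbb S$. Hence Algorithm 1 maps $(z_t,z_t)$ to $(z_{t+\vartheta},z_{t+\vartheta})$ if
\[
a=\frac{\alpha\sin\vartheta}{r\tau},\qquad b=\frac{3\alpha(1-\cos\vartheta)}{4r\tau}.
\]
We have $F(\delta_o,\mu)\le-\frac49r^2b\,\mu(\mathbb S)$. So $(\delta_o,\delta_o)$ is an MNE, with total relative entropy $2\log2$, and all convex combinations of the iterates have $\NI_3\ge\frac49r^2b$.

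For $\tau\le1$, take $\alpha=1$ and $\vartheta=\tau$. Then $a=\mathcal O(1)$ and $b\asymp\tau$. For $\tau\ge1$, take $\alpha=\tau$ and $\vartheta=\pi$. Then $a=0$ and $b\asymp1$. In both cases $r\asymp1$, and $F$ is $s$-smooth up to a constant factor. Rescaling proves (i).

When $a=0$ the players decouple, so the two algorithms have the same iterates. This proves Theorem \ref{thm:lower} for $\tau\ge\tau_2(s)$. For $\tau\in[\tau_1,\tau_2]$, multiply the payoff constructed for the stepsize $\tau_1$ by $\tau_1/\tau$. Theorem \ref{thm:lower} is now proved for every $\tau$.

For (ii), take $\X=\{0,1\}$ and $F(\nu,\mu)=\nu(\{1\})-\mu(\{1\})$. Let both initial measures give mass $e^{-\Delta/2}$ to $0$. The MNE $(\delta_0,\delta_0)$ has total relative entropy $\Delta$. Under either algorithm, $\mu^n(\{1\})\ge\frac13$ as long as $n\tau\le\Delta/2$. Thus $\NI_\Delta\ge\bar\mu^N(\{1\})\ge\frac13\min\{1,\Delta/(2N\tau)\}$. \qed

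\subsection{Proof of Corollary \ref{cor:rates}}
Let $k\ge1$. For every $\tau>0$, at least one of $\tau^k$ and $\Delta/(N\tau)$ is no smaller than $(\Delta/N)^{k/(k+1)}$. Both lower bounds follow from Theorem \ref{thm:lower} and Proposition \ref{prop:elem}, with $k=2s-2$ and $k=1$.

For the alternating upper bound, take $\tau=\min\{\tau_0,(\Delta/N)^{1/(2s-1)}\}$ in Theorem \ref{thm:upper}. The simultaneous upper bound is the one proved in \cite{LMS}. In our notation, both tangent planes are then taken at $(\nu^n,\mu^n)$, so Hoeffding's lemma gives $H\lesssim N\tau^2$. The analogue of \eqref{eq:gibbs} yields $\NI_\Delta\lesssim\Delta/(N\tau)+\tau$, and we take $\tau=\sqrt{\Delta/N}$. \qed

\end{document}
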